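\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Kawahara equation with an integral condition]{Control of the Kawahara equation on the right half-line with an integral condition: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano-Filho, de Sousa and Gallego showed that a source $f_0(t)g(t,x)$ can force a weighted mean $\int u\,\omega\,dx$ of the solution of the Kawahara equation on the right half-line to follow a prescribed function. The data are small and compatible, $\omega\in H^5$ vanishes at the origin with its first two derivatives, and $\int g\,\omega\,dx$ stays away from zero. We give a short, self-contained proof of this theorem. The control is replaced by an explicit feedback, and one Lipschitz inequality gives both existence and uniqueness. Uniqueness holds among all solutions that are continuous in $L^2$ and lie in the Bourgain space $X^{0,2/5}$ of the equation. No well-posedness theory is quoted: the linear and the bilinear estimate that we need are proved directly.
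\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
The Kawahara equation \cite{Ka} describes long waves in regimes where fifth order dispersion cannot be neglected. Fix $\alpha,\beta\in\R$ and $T>0$, and put
\[
L=\alpha\partial_x+\beta\partial_x^3-\partial_x^5,\qquad Q=(0,T)\times\R^+ .
\]
We study the system
\begin{equation}\label{sys}
\begin{cases}
u_t+Lu+uu_x=f_0(t)g(t,x)&\text{in }Q,\\
u(t,0)=\mu(t),\quad u_x(t,0)=\nu(t)&\text{on }(0,T),\\
u(0,x)=u_0(x)&\text{in }\R^+,
\end{cases}
\end{equation}
in which all functions are real and $f_0$ is the control.

\subsection{Framework of the problems}
Write $(y,\theta)=\int_{\R^+}y\theta\,dx$. Given a weight $\omega$ and a target $\varphi$, the \emph{integral overdetermination condition} is
\begin{equation}\label{cond}
(u(t),\omega)=\varphi(t),\qquad t\in[0,T].
\end{equation}
Capistrano-Filho, de Sousa and Gallego \cite{CSG} considered three questions.

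\smallskip
\noindent\textbf{Problem $\mathcal A$:} Does some control $f_0$ enforce \eqref{cond}?

\smallskip
\noindent\textbf{Problem $\mathcal B$:} Do \eqref{sys} and \eqref{cond} determine the pair $(f_0,u)$?

\smallskip
\noindent\textbf{Problem $\mathcal C$:} Can large data be handled on a short time interval?

\subsection{Main results}
Solutions are taken in the space
\[
Y=C([0,T];L^2(\R^+))\cap X^{2/5}(Q),
\]
where $X^b=X^{0,b}$ is the Bourgain space of $\partial_t+L$ (see Section \ref{spaces}). Our purpose is to give a simpler proof of the main theorem of \cite{CSG}, which answers Problems $\mathcal A$ and $\mathcal B$.

\begin{theorem}\label{main}
Let $T>0$ and $p\in[2,\infty]$. Suppose that $g\in C([0,T];L^2(\R^+))$ and $\omega\in H^5(\R^+)$ satisfy
\[
\omega(0)=\omega'(0)=\omega''(0)=0,\qquad |(g(t),\omega)|\ge g_0>0\quad\text{on }[0,T].
\]
There is $\gamma=\gamma(T,\alpha,\beta,g,\omega)>0$ with the following property. Let
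\[
u_0\in L^2(\R^+),\quad \mu\in (H^{2/5}\cap L^p)(0,T),\quad \nu\in (H^{1/5}\cap L^p)(0,T),\quad \varphi\in W^{1,p}(0,T),
\]
with $\varphi(0)=(u_0,\omega)$. Then at most one pair $(f_0,u)\in L^p(0,T)\times Y$ satisfies \eqref{sys} and \eqref{cond}, and such a pair exists if
\[
c_1:=\|u_0\|_{L^2(\R^+)}+\|\mu\|_{H^{2/5}(0,T)}+\|\nu\|_{H^{1/5}(0,T)}+\|\varphi'\|_{L^2(0,T)}\le\gamma .
\]
\end{theorem}

The statement in \cite{CSG} names no class of solutions, and its proof works in a small ball of a space $Z$ whose norm has several more components. Uniqueness here requires no smallness. In Section \ref{comments} we check that our solution belongs to $Z$, once the Bourgain weight in $Z$ is adapted to the lower order terms of $L$.

The same estimates recover the answer of \cite{CSG} to Problem $\mathcal C$.

\begin{theorem}\label{short}
Keep the hypotheses of Theorem \ref{main}, except for $c_1\le\gamma$. There is $T_0\in(0,T]$, depending only on $c_1,T,\alpha,\beta,g,\omega$, such that existence and uniqueness hold with $T$ replaced by any $T'\in(0,T_0]$.
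\end{theorem}

\subsection{Historical background}
Conditions like \eqref{cond} come from the theory of inverse problems \cite{POV}. Faminskii \cite{Fa1,Fa2} treated them for the KdV equation, and his scheme was carried over to the Kawahara equation in \cite{CS,CSG}. It remains in use, for instance in \cite{BF}. The scheme has two stages. A first contraction, in an exponentially weighted norm, inverts the linear map from the control to the observation. The inverse then enters a second contraction, which deals with the nonlinearity.

For the direct problem, \cite{CSG} relies on Cavalcante and Kwak \cite{CK}. That work is written for $\alpha=\beta=0$ and reaches negative Sobolev indices. It uses boundary forcing operators, fractional integrals, dyadic block estimates and two auxiliary Bourgain spaces. Himonas and Yan \cite{HY}, and for Robin conditions Gallego and Kwak \cite{GK}, use the unified transform with the same auxiliary spaces. For smoother data see Kuvshinov and Faminskii \cite{KF}.

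Most of our tools are known. Eliminating an unknown source factor is a classical device (see \cite{POV}, and \cite{Mu} for a recent use), and the identity behind Lemma \ref{feedback} is the one used in \cite{Fa2,CSG}. Exponentially weighted norms go back to Bielecki \cite{Bi}. Correcting a solution on the line by a Laplace transform follows Bona, Sun and Zhang \cite{BSZ} and Erdo\u{g}an and Tzirakis \cite{ET}, and our bounds for the correction are close to those in \cite{FHM,HY}. The trace bound is a form of the smoothing effect of Kenig, Ponce and Vega \cite{KPV91}. The bilinear estimate uses their Cauchy--Schwarz method \cite{KPV96} and the familiar gain for waves of different speeds (see, e.g., \cite{Tao}).

\subsection{Heuristic and outline of the article}
Condition \eqref{cond} is equivalent to an explicit feedback law $f_0=K(u)$, so only one equation, for $u$, has to be solved. Two observations make this quick.

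First, we put the weight $e^{-\lambda t}$ into the linear theory itself. The Duhamel operator becomes a Fourier multiplier without singularities, the lower order terms become harmless, and the forcing gains a factor $\lambda^{-1/10}$. This factor absorbs the linear part of the feedback, which removes the first stage of the scheme above. Letting $\lambda\to\infty$ gives uniqueness. The exponent $p$ enters only when $f_0$ is read off from the feedback law.

Second, if three frequencies add up to zero, the largest is at least twice the smallest in absolute value. These two waves travel at different speeds. At the level of $L^2$ this alone gives the bilinear estimate, with no resonance identity, dyadic decomposition or auxiliary space.

Section \ref{prelim} proves the two estimates that replace \cite{CK}. Sections \ref{key} and \ref{control} contain the control argument, and Section \ref{comments} compares the solution spaces.

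\section{Preliminaries}\label{prelim}

Constants $C$ may depend on $T,\alpha,\beta,g,\omega$, but not on $\lambda$. Constants $C_\lambda$ may also depend on $\lambda$. We use two classical facts.
\begin{itemize}
\item[(F1)] For $|s|<\frac12$, multiplication by the indicator of an interval is bounded on $H^s(\R)$, uniformly in the interval \cite{St}.
\item[(F2)] The Laplace transform $h\mapsto\int_0^\infty e^{-sx}h(s)\,ds$ is bounded on $L^2(\R^+)$. This is Hilbert's inequality \cite[Chapter IX]{HLP}.
\end{itemize}

\subsection{Fourier restriction spaces}\label{spaces}
Let $\wt u(\tau,\xi)$ be the Fourier transform in $(t,x)$ and $\wh h(\tau)$ the one in $t$. The symbol of $\partial_t+L$ is $i\sigma$, where
\[
\sigma=\tau-P(\xi),\qquad P(\xi)=\xi^5+\beta\xi^3-\alpha\xi .
\]
Bourgain's space $X^b$ \cite{Bo} has the norm $\|\jb{\sigma}^b\wt u\|_{L^2(\R^2)}$, with $\jb{\sigma}=(1+\sigma^2)^{1/2}$. The space $X^b(Q)$ consists of the restrictions to $Q$, with the quotient norm. We set
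\[
\|u\|_Y=\|u\|_{L^\infty(0,T;L^2(\R^+))}+\|u\|_{X^{2/5}(Q)},\qquad \|u\|_\lambda=\|e^{-\lambda t}u\|_Y .
\]
Up to a constant, $\|u\|_{X^b}$ is the norm of $e^{tL}u$ in $H^b(\R;L^2(\R))$. Hence (F1) holds on $X^{\pm2/5}$ for time intervals. For $m\in C^1$ we have $\one_{(0,\delta)}m=m(0)\one_{(0,\delta)}+\int_0^\delta m'(s)\one_{(s,\delta)}\,ds$, and so
\begin{equation}\label{mult}
\|\one_{(0,\delta)}(t)m(t)u\|_{X^{\pm2/5}(Q)}\le C\big(|m(0)|+\|m'\|_{L^1(0,\delta)}\big)\|u\|_{X^{\pm2/5}(Q)} .
\end{equation}
In particular each $\|\cdot\|_\lambda$ is an equivalent norm on the Banach space $Y$.

Equations are understood in $\mathcal D'(Q)$, with $uu_x=\frac12(u^2)_x$, and boundary values in $\mathcal D'(0,T)$. To be precise, let $u\in Y$, $\psi\in C_c^\infty(0,T)$ and $u_\psi=\int\psi(t)u(t)\,dt$. Since $\jb{\xi}^2\le C\jb{\tau}^{2/5}\jb{\sigma}^{2/5}$, Cauchy--Schwarz in $\tau$ gives $u_\psi\in H^2(\R^+)$. The boundary conditions mean that $u_\psi(0)=\int\psi\mu\,dt$ and $u_\psi'(0)=\int\psi\nu\,dt$ for all $\psi$.

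\subsection{The well-posedness estimates}

\begin{proposition}\label{bilinear}
We have $\|(uv)_x\|_{X^{-2/5}}\le C\|u\|_{X^{2/5}}\|v\|_{X^{2/5}}$, and hence the same inequality on $Q$.
\end{proposition}

\begin{proof}
Put $\sigma_j=\tau_j-P(\xi_j)$. By duality, and because $P$ is odd, it suffices to show that
\[
\int_{\substack{\tau_1+\tau_2+\tau_3=0\\ \xi_1+\xi_2+\xi_3=0}}\ \max_j|\xi_j|\ \prod_{j=1}^3\frac{a_j(\tau_j,\xi_j)}{\jb{\sigma_j}^{2/5}}\le C\prod_{j=1}^3\|a_j\|_{L^2}\qquad\text{for }a_j\ge0 .
\]
By symmetry we may integrate over $|\xi_1|\le|\xi_2|\le|\xi_3|$ only. There $\xi_1$ lies in the closed interval $I$ between $0$ and $\xi_2$, and $|\xi_3|\le2n$, where $n=|\xi_2|$. Discard $\jb{\sigma_2}^{-2/5}$ and apply Cauchy--Schwarz, first in $(\tau_1,\xi_1)$ and then in $(\tau_2,\xi_2)$. It remains to bound
\[
J=n^2\int_I\int_\R\frac{d\tau_1\,d\xi_1}{\jb{\sigma_1}^{4/5}\jb{\sigma_3}^{4/5}}
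\]
uniformly in $(\tau_2,\xi_2)$. The inner integral is bounded, so $J\le Cn^3$ and we may assume that $n$ is large. The sum
\[
\Phi(\xi_1)=\sigma_1+\sigma_3=P(\xi_1+\xi_2)-P(\xi_1)-\tau_2
\]
does not depend on $\tau_1$, so the inner integral is at most $\int|s|^{-4/5}|\Phi-s|^{-4/5}ds=C|\Phi|^{-3/5}$. On $I$,
\begin{equation}\label{speed}
\Phi'(\xi_1)=5(\xi_1+\xi_2)^4-5\xi_1^4+O(n^2)\ge n^4 .
\end{equation}
Thus $|\Phi(\xi_1)|\ge n^4|\xi_1-\xi_*|$, where $\xi_*$ minimizes $|\Phi|$ on $I$. Therefore $J\le Cn^2n^{-12/5}n^{2/5}=C$.
\end{proof}

\begin{proposition}\label{linear}
For $u_0\in L^2(\R^+)$, $\mu\in H^{2/5}(0,T)$, $\nu\in H^{1/5}(0,T)$ and $F\in X^{-2/5}(Q)$, the equation $u_t+Lu=F$ with the initial and boundary conditions of \eqref{sys} has exactly one solution $u=S(u_0,\mu,\nu,F)$ in $Y$. There is $\lambda_0=\lambda_0(\alpha,\beta)\ge1$ such that, for all $\lambda\ge\lambda_0$,
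\begin{equation}\label{lin}
\|u\|_\lambda\le C_\lambda\big(\|u_0\|_{L^2}+\|\mu\|_{H^{2/5}}+\|\nu\|_{H^{1/5}}\big)+C\lambda^{-1/10}\|e^{-\lambda t}F\|_{X^{-2/5}(Q)} .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. Uniqueness.} Let $u$ be a solution with zero data and $F=0$. Let $y(t)$, $\varepsilon<t<T-\varepsilon$, be its mollification in time. Then $y(t)\in H^2(\R^+)$, $y(t,0)=y_x(t,0)=0$, and $\partial_x^3(y_{xx}-\beta y)=y_t+\alpha y_x\in L^2(\R^+)$. Hence $y(t)\in H^5(\R^+)$, and integration by parts gives
\[
\tfrac{d}{dt}\|y\|_{L^2}^2=-2(Ly,y)=-y_{xx}(t,0)^2\le0 .
\]
Letting $\varepsilon\to0$, we see that the continuous function $\|u(t)\|_{L^2}$ does not increase. So $u=0$.

\medskip
For existence we construct $e^{-\lambda t}u$ as a sum $v+w$. Put
\[
z=\lambda+i\tau,\qquad k=|z|^{1/5}\ge\lambda^{1/5}.
\]

\noindent\textbf{Step 2. A solution on the line.} By (F1), $e^{-\lambda t}F$ has an extension $G_1$ that vanishes for $t<0$ and satisfies $\|G_1\|_{X^{-2/5}}\le C\|e^{-\lambda t}F\|_{X^{-2/5}(Q)}$. Extend $u_0$ by zero, and let
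\[
G=G_1+\one_{(-1,0)}(t)\,e^{-t(\lambda+L)}u_0,\qquad v=\int_0^\infty e^{-s(\lambda+L)}G(\cdot-s)\,ds .
\]
The second term of $G$ has $L^2(\R^2)$ norm at most $e^\lambda\|u_0\|_{L^2}$. We have $\wt v=\wt G/(\lambda+i\sigma)$, so $(\partial_t+\lambda+L)v=G$ and
\begin{equation}\label{vpoint}
|\wt v|\le|\lambda+i\sigma|^{-3/5}\,\jb{\sigma}^{-2/5}|\wt G| .
\end{equation}
We claim that
\begin{equation}\label{integrals}
\int_\R\frac{d\tau}{|\lambda+i\sigma|^{6/5}}=C\lambda^{-1/5},\qquad
\int_\R\frac{(k+|\xi|)^4}{|\lambda+i\sigma|^{6/5}}\,d\xi\le C\lambda^{-1/5}.
\end{equation}
The first follows by scaling. For the second, take $\lambda_0$ large. If $|\xi|\le k/2$, then $|\lambda+i\sigma|=|z-iP(\xi)|\ge k^5/2$, so this region contributes at most $C/k$. If $|\xi|\ge k/2$, then $(k+|\xi|)^4\le CP'(\xi)$, and changing variables from $\xi$ to $\sigma$ on each half-line leads back to the first integral.

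By \eqref{vpoint}, $\|v\|_{X^{2/5}}\le\lambda^{-1/5}\|G\|_{X^{-2/5}}$. Fourier inversion and Cauchy--Schwarz with \eqref{integrals}, in $\tau$ and in $\xi$ respectively, give
\begin{equation}\label{vbounds}
\sup_t\|v(t)\|_{L^2(\R)}+\sum_{j=0}^1\sup_x\big\|k^{2-j}\partial_x^j\wh v(\cdot,x)\big\|_{L^2(\R)}\le C\lambda^{-1/10}\|G\|_{X^{-2/5}} .
\end{equation}
Dominated convergence shows that $v\in C(\R;L^2(\R))$, and this applies to each term of $G$ separately. The contribution of $G_1$ vanishes for $t<0$, hence at $t=0$. Therefore $v(0)=\int_0^1u_0\,ds=u_0$.

\medskip
\noindent\textbf{Step 3. The boundary correction.} The missing boundary values are
\[
h_0=\one_{(0,T)}\big(e^{-\lambda t}\mu-v(\cdot,0)\big),\qquad h_1=\one_{(0,T)}\big(e^{-\lambda t}\nu-v_x(\cdot,0)\big).
\]
Put $E(\tau)=k^2|\wh h_0|+k|\wh h_1|$. For $m=1,2$, the norm $\|k^m\wh h\|_{L^2}$ is comparable to $\lambda^{m/5}\|h\|_{L^2}+\|h\|_{H^{m/5}}$, uniformly in $\lambda$. So (F1) and \eqref{vbounds} give
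\begin{equation}\label{Ebound}
\|E\|_{L^2}\le C_\lambda\big(\|\mu\|_{H^{2/5}}+\|\nu\|_{H^{1/5}}\big)+C\lambda^{-1/10}\|G\|_{X^{-2/5}} .
\end{equation}

The operator $\partial_t+\lambda+L$ annihilates $e^{it\tau+rx}$ when $r^5=z+\beta r^3+\alpha r$. With $r=z^{1/5}\rho$ and $\zeta=z^{-2/5}$ (principal powers), this reads $\rho^5=1+\beta\zeta\rho^3+\alpha\zeta^2\rho$. The implicit function theorem gives two roots $\rho_\pm(\zeta)$, holomorphic near $0$, with $\rho_\pm(0)=e^{\pm4\pi i/5}$. Note that $|\arg z^{1/5}|<\pi/10$ when $\Re z>0$. For large $\lambda_0$ we thus have holomorphic roots $r_\pm(z)$ on $\Re z\ge\lambda_0$ with
\[
\Re r_\pm\le-k/2,\qquad |r_\pm|\le2k,\qquad |r_+-r_-|\ge k .
\]
For $x\ge0$ define
\[
W(\tau,x)=\frac{(\wh h_1-r_-\wh h_0)e^{r_+x}-(\wh h_1-r_+\wh h_0)e^{r_-x}}{r_+-r_-}.
\]
For $x<0$ use the $C^2$ reflection $W(\tau,x)=6W(\tau,-x)-8W(\tau,-2x)+3W(\tau,-3x)$. Then
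\begin{equation}\label{Wbound}
|\partial_x^mW(\tau,x)|\le Ck^{m-2}E(\tau)e^{-k|x|/2},\qquad 0\le m\le3,\quad x\neq0 .
\end{equation}
Let $w(t,x)=\frac1{2\pi}\int e^{it\tau}W(\tau,x)\,d\tau$. It solves $(\partial_t+\lambda+L)w=0$ for $x>0$, with $w(\cdot,0)=h_0$ and $w_x(\cdot,0)=h_1$. The $h_j$ are supported in $[0,T]$, so for $x>0$ the function $W(\cdot,x)$ is holomorphic and $O(e^{-|z|^{1/5}x/2})$ in the half-plane $\Im\tau\le0$. Cauchy's theorem gives $w(0,x)=0$.

It remains to estimate $w$. Integrating \eqref{Wbound} in $x$, for $m=0$ and $m=3$, we get
\begin{equation}\label{wpoint}
|\wt w(\tau,\xi)|\le CE(\tau)(k+|\xi|)^{-3}.
\end{equation}
As $\jb{\sigma}\le C(k+|\xi|)^5$, it follows that $\|w\|_{X^{2/5}}\le C\|E\|_{L^2}$. Next, \eqref{Wbound}, the inequality $k\ge|\tau|^{1/5}$ and the substitution $\tau=s^5$ give
\[
|w(t,x)|\le C\int_\R s^2E(s^5)e^{-|sx|/2}\,ds .
\]
The right side does not depend on $t$, and by (F2) its $L^2_x$ norm is at most $C\|s^2E(s^5)\|_{L^2_s}\le C\|E\|_{L^2}$. By dominated convergence $w\in C(\R;L^2(\R))$.

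The real part of $e^{\lambda t}(v+w)$, restricted to $Q$, is therefore a solution in $Y$. It satisfies \eqref{lin} by Step 2 and \eqref{Ebound}, and it does not depend on $\lambda$ by Step 1.
\end{proof}

\section{Key lemmas}\label{key}

Assume the hypotheses of Theorem \ref{main}, without smallness, and let $g_1(t)=(g(t),\omega)$. For $u\in Y$ define
\begin{gather}
K(u)=\frac1{g_1}\Big[\varphi'-\omega'''(0)\nu+\omega''''(0)\mu-(u,L\omega)-\tfrac12(u^2,\omega')\Big],\label{K}\\
\cN(u)=K(u)g-\tfrac12(u^2)_x .\notag
\end{gather}
Since $L\omega\in L^2$ and $\omega'\in L^\infty$, the last two terms in \eqref{K} are continuous in $t$. Hence $K(u)\in L^p(0,T)$ for every $u\in Y$.

\begin{lemma}\label{feedback}
Let $(f_0,u)\in L^2(0,T)\times Y$ solve \eqref{sys}. Then \eqref{cond} holds if and only if $f_0=K(u)$.
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(0,T)$ and $y=u_\psi\in H^2(\R^+)$. For $\theta\in C_c^\infty(\R^+)$ the equation gives
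\[
-(u_{\psi'},\theta)=(y,\alpha\theta'+\beta\theta''')-(y'',\theta''')+\tfrac12((u^2)_\psi,\theta')+((f_0g)_\psi,\theta).
\]
By density this holds for $\theta=\omega\in H_0^3(\R^+)$. Moreover,
\[
-(y'',\omega''')=y'(0)\omega'''(0)-y(0)\omega''''(0)-(y,\omega^{(5)}).
\]
Hence $q(t)=(u(t),\omega)$ satisfies $(q-\varphi)'=g_1\,(f_0-K(u))$ in $\mathcal D'(0,T)$. The lemma follows, because $q-\varphi$ is continuous and vanishes at $t=0$.
\end{proof}

\begin{lemma}\label{lipschitz}
We have $\|\cN(0)\|_{L^2(Q)}\le Cc_1$. For $u,v\in Y$ and $\lambda\ge0$,
\[
\|e^{-\lambda t}(\cN(u)-\cN(v))\|_{X^{-2/5}(Q)}\le C\big(1+\|u+v\|_Y\big)\|u-v\|_\lambda .
\]
\end{lemma}

\begin{proof}
The first bound is immediate from \eqref{K}. With $a=u+v$ and $d=e^{-\lambda t}(u-v)$,
\begin{equation}\label{diff}
e^{-\lambda t}(\cN(u)-\cN(v))=-\frac{g}{g_1}\Big[(d,L\omega)+\tfrac12(ad,\omega')\Big]-\tfrac12(ad)_x .
\end{equation}
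By Cauchy--Schwarz, the first term has norm at most $C(1+\|a\|_Y)\|d\|_Y$ in $L^2(Q)$, which embeds in $X^{-2/5}(Q)$. Proposition \ref{bilinear} bounds the second term.
\end{proof}

\section{Control results}\label{control}

\subsection{The nonlinear problem}

\begin{proof}[Proof of Theorem \ref{main}]
Define $\Theta:Y\to Y$ by $\Theta u=S(u_0,\mu,\nu,\cN(u))$. By Lemma \ref{feedback} and Proposition \ref{linear}, the pairs in $L^p(0,T)\times Y$ that satisfy \eqref{sys} and \eqref{cond} are exactly the pairs $(K(u),u)$ with $\Theta u=u$. By \eqref{lin} and Lemma \ref{lipschitz}, there is a constant $A$ such that
\begin{equation}\label{keyineq}
\|\Theta u-\Theta v\|_\lambda\le A\lambda^{-1/10}\big(1+\|u+v\|_Y\big)\|u-v\|_\lambda
\end{equation}
for all $u,v\in Y$ and all $\lambda\ge\lambda_0$.

If $u$ and $v$ are fixed points, then \eqref{keyineq} with $\lambda$ large gives $u=v$. This proves uniqueness.

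For existence, fix $\lambda\ge\lambda_0$ with $A\lambda^{-1/10}\le\frac14$. Choose $R>0$ so that $\|u\|_Y\le\frac12$ on the ball $\|u\|_\lambda\le R$. On this ball $\Theta$ has Lipschitz constant at most $\frac12$. By \eqref{lin} and Lemma \ref{lipschitz}, $\|\Theta0\|_\lambda\le C_\lambda c_1$. If $c_1\le\gamma:=R/(2C_\lambda)$, then $\Theta$ maps the ball into itself, and so it has a fixed point.
\end{proof}

\subsection{Short time for the integral condition}

\begin{proof}[Proof of Theorem \ref{short}]
Let $u^*=S(u_0,\mu,\nu,0)$, so that $\|u^*\|_Y\le Cc_1$. For $\lambda\ge\max(\lambda_0,1/T)$ put
\[
\chi=\one_{(0,1/\lambda)}(t),\qquad \Theta_\lambda u=S(u_0,\mu,\nu,\chi\cN(u)).
\]
By \eqref{mult}, the multipliers $\chi$ and $\chi e^{\pm\lambda t}$ are bounded uniformly in $\lambda$. Hence $\|\chi u\|_Y\le C(1+c_1)$ on the ball $\|u-u^*\|_\lambda\le1$. Multiplying \eqref{diff} by $\chi$ replaces $a$ by $\chi a$, so $\Theta_\lambda$ has Lipschitz constant at most $C\lambda^{-1/10}(1+c_1)$ on this ball. Also, by \eqref{lin} and the unweighted case of Lemma \ref{lipschitz},
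\[
\|\Theta_\lambda u^*-u^*\|_\lambda\le C\lambda^{-1/10}\|\cN(u^*)\|_{X^{-2/5}(Q)}\le C\lambda^{-1/10}(1+c_1)c_1 .
\]
Choose $\lambda$ so that both bounds are at most $\frac12$. Then $\Theta_\lambda$ has a fixed point $u$, which solves \eqref{sys} with $f_0=K(u)$ up to the time $T_0=1/\lambda$. On $(0,T')$, Lemma \ref{feedback} gives \eqref{cond} and Theorem \ref{main} gives uniqueness.
\end{proof}

\section{Further comments}\label{comments}

\subsection{The solution space}
The space $Z$ of \cite{CSG,CK} consists of the restrictions to $Q$ of functions with finite norm
\[
\sup_t\|u(t)\|_{L^2}+\sum_{j=0}^1\sup_x\|\partial_x^ju(\cdot,x)\|_{H^{(2-j)/5}}+\|u\|_{X^b}+\big\|\one_{|\xi|\le1}\jb{\tau}^{\kappa}\wt u\big\|_{L^2}.
\]
Here $b<\frac12<\kappa$ are suitable exponents, and \cite{CK} takes $b$ close to $\frac12$.

Our solution lies in $Z$ for all $b<\frac12$ and $\kappa\le\frac35$. Indeed, it is given by the construction in Proposition \ref{linear}. The function $v$ has finite norm by \eqref{vbounds} and because \eqref{vpoint} gives $v\in X^{3/5}$. For $w$, the first term was bounded in Step 3, and the others are finite by \eqref{wpoint} and $\jb{\tau}\le k^5$. It remains to multiply $v+w$ by a function in $C_c^\infty(\R)$ that equals $e^{\lambda t}$ on $[0,T]$. Since $X^b\subset X^{2/5}$ for $b\ge\frac25$, Theorem \ref{main} holds with $Z$ in place of $Y$ whenever $\frac25\le b<\frac12<\kappa\le\frac35$.

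In \cite{CSG} the Bourgain weight is printed as $\jb{\tau-\xi^5}$, which is ours when $\alpha=\beta=0$. In general we read it as $\jb{\tau-P(\xi)}$. The reason is that, with the printed weight, a time-localized free wave $e^{-tL}u_0$ on the line has finite norm only if the Fourier transform of $u_0$ stays in $L^2$ after multiplication by $\jb{\beta\xi^3-\alpha\xi}^b$. Uniqueness holds under either reading. The lower order terms enter Proposition \ref{bilinear} only through the error $O(n^2)$ in \eqref{speed}, so they may be different in each of the three norms. A solution $u$ in the printed class, with $b\ge\frac25$, therefore has $uu_x\in X^{-2/5}(Q)$. Step 1 of Proposition \ref{linear} then shows that $u=S(u_0,\mu,\nu,f_0g-uu_x)\in Y$.

\subsection{Comments about the main results}
\begin{itemize}
\item If $\varphi'$, $\mu$ and $\nu$ are continuous, then so is $f_0$, by \eqref{K}. This covers the convention of \cite{CSG} that $L^\infty$ is replaced by $C$ when $p=\infty$.
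\item We do not claim uniqueness in $C([0,T];L^2(\R^+))$ alone. We also do not treat the variants on the line and on the left half-line, which are stated without proof at the end of \cite{CSG}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BF} O. S. Balashov and A. V. Faminskii, \emph{Inverse problems with integral conditions for the generalized Korteweg--de Vries equation}, arXiv:2512.18649.

\bibitem{Bi} A. Bielecki, \emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires}, Bull. Acad. Polon. Sci. Cl. III 4 (1956), 261--264.

\bibitem{BSZ} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{A non-homogeneous boundary-value problem for the Korteweg--de Vries equation in a quarter plane}, Trans. Amer. Math. Soc. 354 (2002), 427--490.

\bibitem{Bo} J. Bourgain, \emph{Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations. II}, Geom. Funct. Anal. 3 (1993), 209--262.

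\bibitem{CS} R. de A. Capistrano-Filho and L. S. de Sousa, \emph{Control results with overdetermination condition for higher order dispersive system}, J. Math. Anal. Appl. 506 (2022), 125546.

\bibitem{CSG} R. de A. Capistrano-Filho, L. S. de Sousa and F. A. Gallego, \emph{Control of Kawahara equation with overdetermination condition: The unbounded cases}, Math. Methods Appl. Sci. 46 (2023), no. 14. Our references are to the preprint arXiv:2110.08803.

\bibitem{CK} M. Cavalcante and C. Kwak, \emph{The initial-boundary value problem for the Kawahara equation on the half-line}, NoDEA Nonlinear Differential Equations Appl. 27 (2020); arXiv:1805.05229.

\bibitem{ET} M. B. Erdo\u{g}an and N. Tzirakis, \emph{Regularity properties of the cubic nonlinear Schr\"odinger equation on the half line}, J. Funct. Anal. 271 (2016), 2539--2568.

\bibitem{Fa1} A. V. Faminskii, \emph{Controllability problems for the Korteweg--de Vries equation with integral overdetermination}, Differ. Equ. 55 (2019).

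\bibitem{Fa2} A. V. Faminskii, \emph{Control problems with an integral condition for Korteweg--de Vries equation on unbounded domains}, J. Optim. Theory Appl. 180 (2019), 290--302.

\bibitem{FHM} A. S. Fokas, A. A. Himonas and D. Mantzavinos, \emph{The Korteweg--de Vries equation on the half-line}, Nonlinearity 29 (2016), 489--527.

\bibitem{GK} F. A. Gallego and C. Kwak, \emph{Higher order KdV-type equations with Robin boundary conditions on $\R^+$}, arXiv:2609.06762.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{HY} A. A. Himonas and F. Yan, \emph{A higher dispersion KdV equation on the half-line}, J. Differential Equations 333 (2022); arXiv:2204.01767.

\bibitem{Ka} T. Kawahara, \emph{Oscillatory solitary waves in dispersive media}, J. Phys. Soc. Japan 33 (1972), 260--264.

\bibitem{KPV91} C. E. Kenig, G. Ponce and L. Vega, \emph{Oscillatory integrals and regularity of dispersive equations}, Indiana Univ. Math. J. 40 (1991), 33--69.

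\bibitem{KPV96} C. E. Kenig, G. Ponce and L. Vega, \emph{A bilinear estimate with applications to the KdV equation}, J. Amer. Math. Soc. 9 (1996), 573--603.

\bibitem{KF} R. V. Kuvshinov and A. V. Faminskii, \emph{Mixed problem for the Kawahara equation in a half-strip}, Differ. Equ. 45 (2009), 404--415.

\bibitem{Mu} O. Mukhiddinova, \emph{Space-time source identification for subdiffusion with integral overdetermination}, arXiv:2612.05467.

\bibitem{POV} A. I. Prilepko, D. G. Orlovsky and I. A. Vasin, \emph{Methods for Solving Inverse Problems in Mathematical Physics}, Marcel Dekker, New York, 1999.

\bibitem{St} R. S. Strichartz, \emph{Multipliers on fractional Sobolev spaces}, J. Math. Mech. 16 (1967), 1031--1060.

\bibitem{Tao} T. Tao, \emph{Multilinear weighted convolution of $L^2$ functions, and applications to nonlinear dispersive equations}, Amer. J. Math. 123 (2001), 839--908.

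\end{thebibliography}

\end{document}
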